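# On the number of nominal calls for the data-driven Wasserstein distributionally robust binary problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the data-driven Wasserstein distributionally robust counterpart of a 0-1 linear minimization problem with $n$ variables, nonnegative cost samples and unrestricted support. When transport is measured with the $p$-norm, Kim, Watel, Faye and Hervet showed that $n+1$ calls to an $\alpha$-approximation for the nominal problem give an $\alpha$-approximation for this counterpart.

For fixed rational parameters and $1<p<\infty$, we determine, up to lower order terms, the optimal number of calls for deterministic black box algorithms. For every $\alpha>1$, about $\log_\rho n$ calls are necessary and sufficient to keep the ratio $\alpha$, where $\rho>1$ is an explicit function of $p$ and $\alpha$. For any fixed ratio larger than $\alpha$, the optimal number drops to $\log_{2p}\log n\pm O(1)$. Exact optimization with an exact solver takes about $n/2$ calls. The lower bounds allow arbitrary nonnegative cost vectors, chosen adaptively.

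We also extend the result to other norms. For $\alpha>1$, the ratio $\alpha$ is preserved in polynomial time for all weighted $p$-norms. For general symmetric norms, given by their rational dual values on binary vectors, the best ratio of a polynomial deterministic black box algorithm is exactly $4\alpha^2/(4\alpha-1)$.

**Keywords:** distributionally robust optimization, Wasserstein distance, approximability, oracle complexity, mean-risk optimization

## 1 Introduction

When the costs of a combinatorial problem are known only through past observations, one may minimize the average observed cost, as in stochastic optimization, or the largest one, as in robust optimization. Data-driven Wasserstein distributionally robust optimization (WDRO) [13] instead protects against all the distributions within distance $\varepsilon$ of the empirical one. For a binary problem and the $p$-norm, this adds to the average cost a concave penalty on the number of chosen elements. Such a problem can be solved by calling a solver of the nominal problem on several modified cost vectors. These calls are the expensive part of the method, and we ask how many are needed.

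**Example 1.** A courier has three routes. With $p=2$ and $\varepsilon=6$, a route with $k$ road segments pays a penalty $6\sqrt k$.

| route | segments | average time | worst expected time |
|---|---|---|---|
| $P_1$ | 1 | 20 | 26 |
| $P_2$ | 4 | 12 | 24 |
| $P_3$ | 16 | 2 | 26 |

If a surcharge $\lambda$ is added to each segment, the best route $P_2$ is a shortest one exactly when $5/6\le\lambda\le 8/3$. The courier does not know this range in advance, so the known method tries one surcharge for each possible number of segments.

Now suppose that the solver is a 2-approximation and that the courier wants to keep the ratio 2. We will see that the single surcharge $\lambda=1$ does this in every network whose best route has between 1 and 26 segments. Five surcharges are enough for a million variables.

Bertsimas and Sim [2] proved that robust problems with budgeted uncertainty reduce to $n+1$ nominal problems with no loss in the approximation ratio. They also linearized ellipsoidal uncertainty with tangents [3], which is polynomial for balls [8]. In [10, Theorem 4.1], Kim, Watel, Faye and Hervet proved that $n+1$ calls preserve the ratio $\alpha$ for WDRO with the $p$-norm. Jackiewicz, Kasperski and Zieliński [9] then studied the conditional value at risk and restricted supports.

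Fewer calls are known to suffice if the ratio may deteriorate. For the mean-risk objective, which corresponds to the weighted 2-norm, Nikolova [14] obtains the ratio $(1+\delta)\alpha$ with a number of calls logarithmic in the data. Magnanti and Stratila [12] approximate a concave function within $1+\delta$ by a geometric grid of tangents, and bound the necessary number of linear pieces from below. Lower bounds on calls are known for other tasks. Buchheim [4] gives exponential ones for general uncertainty sets, and Daskalakis, Diakonikolas and Yannakakis [6] treat the approximation of Pareto curves by weighted sums of two objectives.

In this paper, we determine the least number of calls to an $\alpha$-approximation that guarantees a ratio $\beta\ge\alpha$ for WDRO with the $p$-norm. Here $p$, $\alpha$ and $\beta$ are fixed rationals and $1<p<\infty$ (Theorems 4.1 and 5.1).

| ratios | necessary calls | sufficient calls |
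|---|---|---|
| $\beta=\alpha=1$ | $n/2-O(\log n)$ | $\lceil n/2\rceil$ |
| $\beta=\alpha>1$ | $\log_\rho n-O(\log\log n)$ | $\lceil\log_\rho n\rceil+1$ |
| $\beta>\alpha\ge1$ | $\log_{2p}\log n-O(1)$ | $\log_{2p}\log n+O(1)$ |

The constant $\rho$ is given in Definition 3. For $p=2$, it equals $(\sqrt\alpha+\sqrt{\alpha-1})^4$. The second line gives the guarantee of [10] with exponentially fewer calls. The third line replaces the logarithmic number of calls of [12, 14] by a doubly logarithmic one.

The algorithms of these two lines also apply to weighted $p$-norms. In particular, for $\alpha>1$ they remove the factor $1+\delta$ from the mean-risk guarantee of [14]. Finally, we find the optimal black box ratio for general symmetric norms, which is $4\alpha^2/(4\alpha-1)$ (Theorem 6.1).

To do so, we use the tangents of [3, 10, 12] and two observations. First, the error of the solver does not apply to the intercept of a tangent, and this saving pays for a coarse grid. Second, each call brackets the optimal value from both sides, so that a search on a logarithmic scale, in the manner of Hassin [7], converges faster than bisection. A bisection over tangents was used in [1] to find local minima. For the lower bounds we hide one solution from the solver, as in [4]. The difficulty is that the algorithm may price every variable as it likes.

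Note that we only consider minimization with nonnegative samples and unrestricted support. The lower bounds concern deterministic algorithms that see the feasible set only through the solver. They do not exclude faster methods for a particular problem.

Section 2 defines the framework and Section 3 linearizes the objective. Section 4 gives the algorithms and Section 5 the matching lower bounds. Section 6 treats symmetric norms.

## 2 Definition of the framework

We first define the robust problem, and then the algorithms whose calls we count. We identify a binary vector with the set of its ones and write $|x|$ for its cardinality. Unless a base is shown, logarithms are in base 2.

### 2.1 Data-driven Wasserstein DRO

The nominal problem Pb minimizes a nonnegative linear cost over a nonempty set $\mathcal X=\{x\in\{0,1\}^n: Ax\le b\}$. Any subset of $\{0,1\}^n$ can be written in this form. The uncertain cost vector has support $\Xi=\mathbb R^n$ or $\Xi=\mathbb R^n_+$. We are given $N$ samples in $\mathbb Q_+^n$, with empirical distribution $\widehat P_N$ and mean $c$, and a rational radius $\varepsilon>0$.

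**Definition 1.** Let $\|\cdot\|$ be a norm invariant under sign changes of the coordinates. The distance $d_W(Q_1,Q_2)$ is the infimum of $\mathbb E\|\xi_1-\xi_2\|$ over the couplings of $Q_1$ and $Q_2$. The problem WDRO-Pb is
$$\mathrm{OPT}=\min_{x\in\mathcal X}F(x),\qquad F(x)=\sup\{\mathbb E_Q[\xi x] : Q \text{ a distribution on } \Xi,\ d_W(\widehat P_N,Q)\le\varepsilon\}.$$

We denote an optimal solution by $x^*$. Until Section 6, we fix a rational $1<p<\infty$, set $q=p/(p-1)$, and use the *weighted $p$-norm*
$$\|\xi\|=\Big(\sum_i d_i^{\,1-p}|\xi_i|^p\Big)^{1/p}.$$
The weights $d_i\ge1$ are rational and part of the input. Any positive weights can be brought to this form by rescaling $d$ and $\varepsilon$. We set $D=\sum_i d_i$. The model of [10] is the unweighted case $d=\mathbf 1$, in which $D=n$. We leave aside $p\in\{1,\infty\}$, for which $F$ is affine on nonzero solutions.

### 2.2 Black box algorithms

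**Definition 2.** Let $1\le\alpha\le\beta$ be rationals. An *$\alpha$-oracle* $\mathcal A$ maps each $w\in\mathbb Q_+^n$ to some $x\in\mathcal X$ with $wx\le\alpha\min_{y\in\mathcal X}wy$.

A *black box algorithm with ratio $\beta$* is a deterministic algorithm that receives the samples, the radius and the norm, and accesses $\mathcal X$ only through calls to $\mathcal A$. For every $\mathcal X$ and every $\alpha$-oracle, it must return $x\in\mathcal X$ with $F(x)\le\beta\,\mathrm{OPT}$.

We write $\kappa(n;\alpha,\beta)$ for the least worst case number of calls of such an algorithm, for the unweighted $p$-norm.

The quantity $\kappa$ does not restrict the running time. It is nonincreasing in $\beta$. It is nondecreasing in $\alpha$, and also in $n$, since unused variables may be added.

Our algorithms call the oracle only on strictly positive vectors. If $0\in\mathcal X$, the first call must therefore return $0$, which is optimal. When analyzing the algorithms, we assume $0\notin\mathcal X$.

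## 3 Reformulation

We begin with the known deterministic form of the objective [10, 13].

**Lemma 3.1.** *For every binary $x$, $F(x)=cx+\varepsilon\|x\|_*$, where $\|\cdot\|_*$ is the dual norm.*

*Proof.* For any coupling of $\widehat P_N$ and $Q$, we have $\mathbb E[(\xi_2-\xi_1)x]\le\|x\|_*\,\mathbb E\|\xi_2-\xi_1\|$. This gives the upper bound. Conversely, choose $\Delta$ with $\|\Delta\|=\varepsilon$ and $\Delta x=\varepsilon\|x\|_*$. By sign invariance we may take $\Delta\ge0$. Translating $\widehat P_N$ by $\Delta$ then attains the bound. □

For the weighted $p$-norm, this reads
$$F(x)=cx+s(x),\qquad s(x)=\varepsilon\,(dx)^{1/q}.$$
We index the tangents of the penalty by the value $t>0$ that it takes at the point of contact. Let
$$\lambda(t)=\frac{\varepsilon^q}{q\,t^{q-1}},\qquad w_t=c+\lambda(t)\,d,\qquad E(z)=\frac{z^q}{q}+\frac1p-z .$$
Then
$$w_tx=cx+\frac tq\Big(\frac{s(x)}t\Big)^q. \tag{1}$$
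The function $E$ is strictly convex on $\mathbb R_+$, with $E(0)=1/p$ and minimum $E(1)=0$. We call $t$ *admissible* if $\lambda(t)$ is rational.

**Lemma 3.2.** *Let $t$ be admissible, $x=\mathcal A(w_t)$ and $z=s(x^*)/t$. Then*
$$F(x)\le\alpha\,\mathrm{OPT}+\alpha t\Big(E(z)-\frac{\alpha-1}{\alpha p}\Big).$$

*Proof.* By (1) and $E(s(x)/t)\ge0$, we have $F(x)\le w_tx+t/p\le\alpha\, w_tx^*+t/p$. By (1) again, $w_tx^*=\mathrm{OPT}+t(E(z)-1/p)$. □

**Definition 3.** For $\alpha>1$, let $0<z_-<1<z_+$ be the two solutions of $E(z)=\frac{\alpha-1}{\alpha p}$, that is, of
$$z=\frac{z^q}{q}+\frac1{\alpha p}. \tag{2}$$
We set $\rho=(z_+/z_-)^q$.

By Lemma 3.2, one call on $w_t$ gives the ratio $\alpha$ whenever $tz_-\le s(x^*)\le tz_+$. For $p=2$, we have $z_\pm=1\pm\sqrt{1-1/\alpha}$. The surcharge $\lambda=1$ of Example 1 corresponds to $t=18$.

The next lemma shows what a call reveals even when $t$ is far from $s(x^*)$.

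**Lemma 3.3.** *Let $t$ be admissible, $x=\mathcal A(w_t)$, $h=w_tx$ and $g=t^{1/p}h^{1/q}$. Then*
$$\min(g,h)/\alpha\le\mathrm{OPT}\le3\max(g,h).$$

*Proof.* Since $g^q=t^{q-1}h$, identity (1) becomes $w_ty=cy+\frac hq(s(y)/g)^q$ for all $y$. For $y=x$, this gives $cx\le h$ and $s(x)\le q^{1/q}g\le2g$, hence the upper bound.

Suppose that some $y\in\mathcal X$ has $F(y)<\min(g,h)/\alpha$. Then $s(y)<g$, and
$$w_ty\le h\Big(\frac{cy}{h}+\frac{s(y)}{g}\Big)\le\frac{h\,F(y)}{\min(g,h)}<\frac h\alpha .$$
This contradicts the guarantee of the oracle. □

## 4 Main algorithms

Algorithm 1 keeps the ratio $\alpha>1$. It covers the possible values of $s(x^*)$ by intervals $[tz_-,tz_+]$, with a small overlap that allows rational slopes. Algorithm 2 reaches any ratio $\beta>\alpha$. It first locates $\mathrm{OPT}$ within a constant factor, and then uses a short list of tangents.

---

**Algorithm 1** (ratio $\alpha$)

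**Require:** an instance of WDRO-Pb and an $\alpha$-oracle $\mathcal A$ with $\alpha>1$.

1. Set $m\leftarrow\lceil\log_\rho D\rceil+1$.
2. For $j=1,\dots,m$, choose an admissible $t_j$ such that $y_j=q\log_\rho(t_jz_-/\varepsilon)$ lies in $[\,j-1-\frac jm,\ j-1-\frac{j-1}m\,]$, and call $\mathcal A(w_{t_j})$.
3. Return the answer with the smallest value of $F$.

---

**Algorithm 2** (ratio $\alpha+\delta$)

**Require:** an instance of WDRO-Pb, an $\alpha$-oracle $\mathcal A$ and a rational $\delta>0$.

1. Set $w\leftarrow c+\varepsilon d$, $h\leftarrow w\,\mathcal A(w)$, $L\leftarrow\lfloor\log\frac h{\alpha D}\rfloor$ and $U\leftarrow\lceil\log h\rceil$. Let $k\ge0$ be the least integer with $(2p)^k\ge U-L$.
2. Repeat $k$ times:
   - choose an admissible $t$ with $\frac{L+U}2\le\log t\le\frac{L+U}2+1$;
   - set $h\leftarrow w_t\,\mathcal A(w_t)$ and $g\leftarrow t^{1/p}h^{1/q}$;
   - set $L\leftarrow\max\{L,\lfloor\log(\min(g,h)/\alpha)\rfloor\}$ and $U\leftarrow\min\{U,\lceil\log(3\max(g,h))\rceil\}$.
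3. Set $m\leftarrow\lceil(8q\alpha\,2^{U-L}/\delta)^{1/2}\rceil$ and $\sigma\leftarrow2^{U/2}/m$.
4. For $j=1,\dots,m$, choose an admissible $t_j$ with $j\sigma\le\sqrt{t_j}\le(j+1)\sigma$, and call $\mathcal A(w_{t_j})$.
5. Return the answer with the smallest value of $F$.

---

**Lemma 4.1.** *For fixed $p$ and $\alpha$, both algorithms can be run in time polynomial in the input size and the number of calls, on cost vectors of polynomial size.*

*Proof.* The numbers that we compare, such as two values of $F$, are algebraic numbers of bounded degree built from rationals of polynomial size. Two such numbers are equal or differ by at least $2^{-\mathrm{poly}}$, by the standard separation bound [5]. They can thus be compared by computing polynomially many digits.

Each $t$ is chosen in an interval $[t',t'']$ such that $|\log t'|$ and $1/(t''/t'-1)$ are polynomially bounded. The interval $[\lambda(t''),\lambda(t')]$ therefore contains a rational of polynomial size, which we find by approximating its endpoints. □

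**Lemma 4.2.** *Algorithm 1 has ratio $\alpha$.*

*Proof.* The condition $t_jz_-\le s(x^*)\le t_jz_+$ is equivalent to $\log_\rho(dx^*)\in[y_j,y_j+1]$. We have $y_1\le0$, $y_{j+1}\le y_j+1$ and $y_m+1\ge m-1\ge\log_\rho D$. These intervals thus cover $[0,\log_\rho D]$. Since $1\le dx^*\le D$, the condition holds for some $j$, and Lemma 3.2 applies. □

**Lemma 4.3.** *At the end of step 2 of Algorithm 2, $2^L\le\mathrm{OPT}\le2^U$ and $U-L\le2\log(3\alpha)+7$.*

*Proof.* Every nonzero binary $y$ satisfies $F(y)\le(c+\varepsilon d)y\le D\,F(y)$. Hence $h/(\alpha D)\le\mathrm{OPT}\le h$ in step 1. Lemma 3.3 shows that step 2 maintains $2^L\le\mathrm{OPT}\le2^U$.

Consider one iteration. Let $\ell=U-L$ at its beginning and let $\tau=\log t$, so that $\log g=\tau/p+(\log h)/q$.

If $h\ge t$, then $g\le h$. With $u=\min(U,\log h)$, we have
$$u-\log g\le\frac{u-\tau}p\le\frac{\ell}{2p}.$$
The new $U$ is at most $u+\log3+1$, and the new $L$ is at least $\log g-\log\alpha-1$.

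If $h<t$, then $h<g$. With $u=\max(L,\log h)$, we have
$$\log g-u\le\frac{\tau-u}p\le\frac{\ell}{2p}+1.$$
The new $U$ is at most $\log g+\log3+1$, and the new $L$ is at least $u-\log\alpha-1$.

In both cases, the new length is at most $\ell/(2p)+\gamma$, where $\gamma=\log(3\alpha)+3$. After $k$ iterations it is at most $1+2\gamma$. □

**Lemma 4.4.** *Algorithm 2 has ratio $\alpha+\delta$.*

*Proof.* For $0\le z\le1$, we have $-E'(z)=1-z^{q-1}\le1-z^q\le q(1-z)$. Integrating from $z$ to $1$ gives
$$E(z)\le\tfrac q2(1-z)^2\le2q(1-\sqrt z)^2.$$
Since $0<s(x^*)\le2^U$, the index $j=\lceil\sqrt{s(x^*)}/\sigma\rceil$ is between $1$ and $m$. It satisfies $0\le\sqrt{t_j}-\sqrt{s(x^*)}\le2\sigma$. Therefore
$$\alpha\,t_j\,E\big(s(x^*)/t_j\big)\le8q\alpha\sigma^2\le\delta\,2^L\le\delta\,\mathrm{OPT},$$
and we conclude with Lemma 3.2. □

**Theorem 4.1.** *Fix rationals $1<p<\infty$ and $\alpha\ge1$, and let an $\alpha$-oracle for Pb be given. The following holds for WDRO-Pb with nonnegative samples, a weighted $p$-norm and $D\ge2$.*

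1. *If $\alpha>1$, the ratio $\alpha$ is obtained with $\lceil\log_\rho D\rceil+1$ calls.*
2. *For every rational $\delta>0$, the ratio $\alpha+\delta$ is obtained with $\log_{2p}\log D+O(1+\delta^{-1/2})$ calls, where the constant depends only on $p$ and $\alpha$.*
3. *If $\alpha=1$ and $d=\mathbf 1$, an optimal solution is obtained with $\lceil n/2\rceil$ calls.*

*Apart from the calls, the running time is polynomial in the input size, and in $1/\delta$ in item 2. In particular, if $\alpha>1$ and Pb is $\alpha$-approximable in polynomial time for nonnegative costs, so is WDRO-Pb for weighted $p$-norms.*

*Proof.* Item 1 is Lemma 4.2. Algorithm 2 makes $1+k+m$ calls. We have $k\le\lceil\log_{2p}(\log(\alpha D)+2)\rceil$, and $m=O(1+\delta^{-1/2})$ by Lemma 4.3. With Lemma 4.4, this gives item 2. The running times follow from Lemma 4.1.

For item 3, let $f(i)=\varepsilon i^{1/q}$. For each odd $i\le n$, call the oracle on $c+\lambda_i\mathbf 1$, where $\lambda_i=f(i+1)-f(i)$, and keep the best answer. By concavity, the line through $(i,f(i))$ and $(i+1,f(i+1))$ lies on or above $f$ at all nonnegative integers. If $|x^*|\in\{i,i+1\}$, the answer to this call thus has value at most $F(x^*)$.

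To make the slopes rational, let $\Delta=2^{-\mathrm{poly}}$ be a lower bound on the difference between distinct values of $F$, as in Lemma 4.1. Round $\lambda_i$ up by at most $\Delta/(2n)$. The answer then has value at most $\mathrm{OPT}+\Delta/2$, so it is still optimal. □

**Remark 1.** Item 3 only observes that each secant used in [10] serves two cardinalities. Lee and Kwon [11] obtained a similar halving for budgeted uncertainty.

**Remark 2.** The threshold $\frac{\alpha-1}{\alpha p}$ in Lemma 3.2 increases with $\alpha$. Hence the calls that Algorithm 1 makes for some $\alpha_0>1$ also preserve the ratio of every $\alpha$-oracle with $\alpha\ge\alpha_0$, even if $\alpha$ is unknown or grows with $n$. For $p=2$ and $\alpha_0=2$, we have $\rho=17+12\sqrt2$, which gives the five calls of Example 1.

## 5 Lower bounds

In this section, $d=\mathbf 1$, $\varepsilon=1$, and there is a single sample $c$. Thus $F(x)=cx+f(|x|)$ with $f(k)=k^{1/q}$. We assume that $n$ is large enough in terms of the fixed parameters.

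The first lemma holds for any norm. Consider a nonempty family $\mathcal X_0$ of *decoys* and a family $\mathcal T$ of *candidates*, with $F(y)>\beta F(T)$ for all $y\in\mathcal X_0$ and $T\in\mathcal T$. Let $\mu(w)=\min_{y\in\mathcal X_0}wy$. We say that $w$ *exposes* $T$ if $\alpha\,wT<\mu(w)$.

**Lemma 5.1.** *Suppose that, for any $r$ nonnegative vectors, some candidate is exposed by none of them. Then every black box algorithm with ratio $\beta$ needs more than $r$ calls to an $\alpha$-oracle in the worst case.*

*Proof.* Run the algorithm on $\mathcal X_0$ with an exact oracle. It returns a decoy. If it makes at most $r$ calls, let $T$ be a candidate that none of them exposes. Modify the oracle so that it returns $T$ on the vectors that expose $T$. The result is an $\alpha$-oracle for $\mathcal X_0\cup\{T\}$. With this oracle the algorithm has the same run, and it returns a solution of value larger than $\beta F(T)$. □

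### 5.1 Exact optimization

We use variables in pairs, so that the average of two candidates is also the average of two decoys.

**Lemma 5.2.** *If $1\le\beta\le1+\frac1{8pqn^2}$, then $\kappa(n;1,\beta)\ge n/2-O(\log n)$.*

*Proof.* Let $V=\lceil n^{1/q}\rceil$ and $\eta=V/(8pqn^2)$, and let $B$ be the least integer with $2^B>8pqn^2$. Form $\lfloor n/2\rfloor$ pairs of variables. For $0\le l<B$, each variable of pair $l$ costs $2^{l-1}\eta$. All the other variables cost $0$.

For $B\le j\le\lfloor n/2\rfloor-B$, select the pairs given by the binary digits of $\lfloor(V-f(2j))/\eta\rfloor$, which lies in $[0,2^B)$. Add pairs of cost zero until there are exactly $j$ pairs. Their union is the candidate $T_j$, and $V-\eta<F(T_j)\le V$. The decoys are all the sets of value larger than $V+\eta\ge\beta V$.

Let $i\ne j$. Put $T_i\cap T_j$ in both of two sets $y$ and $y'$, and split each pair of the symmetric difference of $T_i$ and $T_j$ between them. Then $y+y'=T_i+T_j$, $cy=cy'$ and $|y|=|y'|=i+j$. On $(0,n]$, we have $-f''\ge n^{1/q}/(pqn^2)\ge4\eta$. Hence
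$$F(y)=F(y')=\frac{F(T_i)+F(T_j)}2+f(i+j)-\frac{f(2i)+f(2j)}2>V-\eta+2\eta .$$
So $y$ and $y'$ are decoys, and $wT_i+wT_j\ge2\mu(w)$ for every $w$. A vector thus exposes at most one of the $\lfloor n/2\rfloor-2B+1$ candidates, and Lemma 5.1 applies. □

### 5.2 Keeping a ratio larger than one

Here we form a decoy by mixing two candidates and enlarging the mixture by the factor $\alpha$. This works as soon as the ratio of their cardinalities is slightly larger than $\rho$.

**Lemma 5.3.** *For fixed rational $\alpha>1$, $\kappa(n;\alpha,\alpha)\ge\log_\rho n-O(\log\log n)$.*

*Proof.* For $0<\theta<1$ and $R>1$, define
$$\Phi(\theta,R)=\frac{\big(\alpha(\theta+(1-\theta)R)\big)^{1/q}}{\alpha\big(\theta+(1-\theta)R^{1/q}\big)} .$$
This function is smooth, and
$$\frac{\partial\ln\Phi}{\partial\ln R}=\frac1q\left(\frac{(1-\theta)R}{\theta+(1-\theta)R}-\frac{(1-\theta)R^{1/q}}{\theta+(1-\theta)R^{1/q}}\right)>0 .$$

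At $z=\alpha^{-1/q}$, the right side of (2) equals $1/\alpha<z$. Hence $z_-^q<1/\alpha<z_+^q$, and there is $\theta^*\in(0,1)$ with $\alpha(\theta^*z_-^q+(1-\theta^*)z_+^q)=1$. By (2), we also have $\alpha(\theta^*z_-+(1-\theta^*)z_+)=1/q+1/p=1$. These two equalities give $\Phi(\theta^*,\rho)=1$.

Let $H=\lceil\log n\rceil$, $\theta=\lfloor H\theta^*\rfloor/H$ and $R=\rho+C/H$. For a large enough constant $C$, a first order expansion at $(\theta^*,\rho)$ gives $\Phi(\theta,R)>1$. By monotonicity,
$$\Phi(\theta,R')>1\quad\text{for all }R'\ge R. \tag{3}$$

Let $k_1$ be $H$ times the denominator of $\alpha$, and let $k_{j+1}$ be the least multiple of $k_1$ that is at least $Rk_j$. Then $k_j\le k_1R^j/(R-1)$, and both $\alpha\theta k_j$ and $\alpha(1-\theta)k_j$ are integers. Set $a=\lceil\alpha\rceil$ and
$$m=\lfloor\log_R(n/\log^3n)\rfloor=\log_\rho n-O(\log\log n).$$
For each $j\le m$, *level* $j$ consists of $am$ blocks of $k_j$ variables. All the blocks are disjoint. They use $O(mHR^m)=O(n/\log n)$ variables, so they fit.

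Each variable of level $j$ costs $(n-f(k_j))/k_j>0$, and the remaining variables cost $0$. Every block then has value $n$. For $i<j$, call *mixture* any set of $\alpha\theta k_i$ variables of level $i$ and $\alpha(1-\theta)k_j$ variables of level $j$. By (3) with $R'=k_j/k_i$, its value is
$$\alpha n+f\big(\alpha\theta k_i+\alpha(1-\theta)k_j\big)-\alpha\big(\theta f(k_i)+(1-\theta)f(k_j)\big)>\alpha n .$$
Round the costs down to nonnegative rationals, closely enough to keep these finitely many strict inequalities. The candidates are the blocks, and the decoys are all the sets of value larger than $\alpha n$.

Say that $w$ *marks* a level if it exposes at least $a$ of its blocks. Suppose that $w$ marks two levels $i<j$. The $ak_i$ variables of $a$ exposed blocks of level $i$ have average weight less than $\mu(w)/(\alpha k_i)$. The $\alpha\theta k_i$ lightest of them thus weigh less than $\theta\mu(w)$ in total. Likewise, some $\alpha(1-\theta)k_j$ variables of level $j$ weigh less than $(1-\theta)\mu(w)$. Together they form a decoy of weight less than $\mu(w)$, which is impossible.

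Consequently, any $m-1$ vectors leave some level unmarked. They expose at most $(m-1)(a-1)<am$ blocks of that level. By Lemma 5.1, $\kappa(n;\alpha,\alpha)\ge m$. □

### 5.3 Any constant ratio

The last adversary builds the decoys while the algorithm runs. It keeps an interval of possible values for $\log\mathrm{OPT}$, and this interval shrinks at the same rate as in Algorithm 2.

**Lemma 5.4.** *For every fixed $\beta\ge1$, $\kappa(n;1,\beta)\ge\log_{2p}\log n-O(1)$.*

*Proof.* Take disjoint sets $Y$ and $Z$ of $\lfloor n/2\rfloor$ variables each. The variables of $Y$ cost $1$ and all the others cost $0$. For reals $u,v\ge0$, a set has *type* $(u,v)$ if it consists of $\lceil2^u\rceil$ variables of $Y$ and $\lceil2^{qv}\rceil$ variables of $Z$. By subadditivity of $f$, such a set $S$ satisfies
$$2^{\max(u,v)}\le F(S)\le6\cdot2^{\max(u,v)}. \tag{4}$$

Let
$$\ell_0=\frac{\log n}{2q},\qquad K=\lceil\sqrt n\,\rceil,\qquad r=\Big\lfloor\log_{2p}\frac{\ell_0}{5+\log(6\beta)}\Big\rfloor .$$
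A type in $[0,\ell_0]^2$ uses at most $K$ variables on each side, and $(r+1)K\le\lfloor n/2\rfloor$. Suppose that an algorithm makes at most $r$ calls. By adding calls, we may assume that it makes exactly $r\ge1$.

The adversary starts with $[L,U]=[0,\ell_0]$ and with all variables in stock. It answers a call $w$ as follows.

1. Remove from the stock the $K$ lightest variables of $Y$ and the $K$ lightest variables of $Z$. Let $\mu_Y$ and $\mu_Z$ be the largest removed weights on each side.
2. Let $\tau=(L+U)/2$. Set $u=L$ if $\mu_Z2^{q\tau}\le\mu_Y2^\tau$, and $u=U$ otherwise. Set $v=\tau/p+u/q$.
3. Create a decoy $S$ of type $(u,v)$ from the variables just removed.
4. Replace $[L,U]$ by $[\min(u,v)+2,\ \max(u,v)]$.
5. Return the lightest decoy created so far, breaking ties in favor of the oldest.

The length $\ell$ of the interval becomes $\ell/(2p)-2$. After $i\le r$ calls, it is at least $\ell_0/(2p)^i-4>\log(6\beta)$. The intervals are therefore nonempty and nested. After the last call, the adversary creates from the stock a set $T$ of type $(L,L)$.

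We claim that the decoy $S$ created for a call $w$ is at least as light under $w$ as every set created later, including $T$. A later set uses only variables left in stock, and both coordinates of its type are at least $\min(u,v)+2$. Note also that $qv=(q-1)\tau+u$.

- In the first case of step 2, we have $u\le v$ and $\mu_Z2^{qv}\le\mu_Y2^u$. Hence $wS\le2\mu_Y2^u+2\mu_Z2^{qv}\le\mu_Y2^{u+2}$. A later set has at least $2^{u+2}$ variables of $Y$, each of weight at least $\mu_Y$.
- In the second case, we have $v\le u$ and $\mu_Y2^u<\mu_Z2^{qv}$. Hence $wS\le4\mu_Z2^{qv}\le\mu_Z2^{q(v+2)}$. A later set has at least $2^{q(v+2)}$ variables of $Z$, each of weight at least $\mu_Z$.

This proves the claim. Let $\mathcal X_0$ be the family of the $r$ decoys. By the claim, the answers are those of the exact oracle that returns the oldest lightest set, both for $\mathcal X_0$ and for $\mathcal X_0\cup\{T\}$.

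To be correct on $\mathcal X_0$, the algorithm must return a decoy. For the final values of $L$ and $U$, (4) shows that every decoy has value at least $2^U>6\beta\,2^L\ge\beta F(T)$. The algorithm thus fails on $\mathcal X_0\cup\{T\}$. □

**Theorem 5.1.** *Fix rationals $1<p<\infty$ and $1\le\alpha\le\beta$. As $n\to\infty$, the optimal number of calls of a deterministic black box algorithm for the unweighted $p$-norm is*
$$\kappa(n;\alpha,\beta)=\begin{cases}n/2\pm O(\log n)&\text{if }\beta=\alpha=1,\\ \log_\rho n\pm O(\log\log n)&\text{if }\beta=\alpha>1,\\ \log_{2p}\log n\pm O(1)&\text{if }\beta>\alpha.\end{cases}$$
*Moreover, uniformly in rational $0<\delta\le1$ and with constants depending only on $p$,*
$$\kappa(n;1,1+\delta)=\Theta\big(\log\log n+\min\{n,\delta^{-1/2}\}\big).$$

*Proof.* The upper bounds are Theorem 4.1 with $D=n$. The three lower bounds are Lemmas 5.2, 5.3 and 5.4, the last one combined with the monotonicity in $\alpha$.

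For the uniform lower bound, Lemma 5.4 with $\beta=2$ gives the first term. Lemma 5.2 applied to $\min\{n,\lfloor(8pq\delta)^{-1/2}\rfloor\}$ variables gives the second. If this number is too small for the lemma, the second term is bounded by a constant and is absorbed by the first. □

## 6 Symmetric norms

We now let the transport cost be any norm invariant under permutations and sign changes of the coordinates. Its dual has the same invariances. By Lemma 3.1,
$$F(x)=cx+\phi(|x|),$$
where $\phi(k)$ is $\varepsilon$ times the dual norm of a binary vector with $k$ ones. We assume that $\phi(1),\dots,\phi(n)$ are rationals given in the input.

The function $\phi$ is nondecreasing, by sign invariance. Averaging the $k$-subsets of a $(k+1)$-set shows that $\phi(k)/k$ is nonincreasing. Hence
$$\phi(j)\le\phi(k)\max\{1,j/k\}\qquad(j,k\ge1). \tag{5}$$
However, $\phi$ need not be concave, so tangents are no longer available. Let
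$$\beta_\alpha=\frac{4\alpha^2}{4\alpha-1}.$$

**Lemma 6.1.** *Let $R\ge\beta_\alpha\mathrm{OPT}$ be rational. For each $k\ge1$ with $\phi(k)<R$, call an $\alpha$-oracle on $c+\frac{\phi(k)}k\big(1-\frac{\phi(k)}R\big)\mathbf 1$. Then some answer has value at most $R$.*

*Proof.* Take $k=|x^*|$ and $z=\phi(k)/R$, so that $0<z<1$. Let $w$ be the corresponding vector, $x$ the answer, and $u=|x|/k$. We have $wx^*=\mathrm{OPT}-Rz^2$. Therefore
$$cx+uRz(1-z)=wx\le R\Big(1-\frac1{4\alpha}-\alpha z^2\Big)\le R(1-z),$$
where the last inequality is $\alpha(z-\frac1{2\alpha})^2\ge0$.

If $u\le1$, then (5) gives $F(x)\le cx+Rz\le R$. If $u>1$, it gives $F(x)\le\frac{cx}{1-z}+uRz\le R$. □

**Lemma 6.2.** *Fix $\alpha\le\beta<\beta_\alpha$. For every large enough integer $k$, there is a symmetric norm on $n=2k^3$ variables for which every black box algorithm with ratio $\beta$ needs at least $2^{k-1}$ calls to an $\alpha$-oracle.*

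*Proof.* Take $\varepsilon=1$ and the norm whose dual is $\max\{\|x\|_\infty,\|x\|_1/k^2\}$. Then $\phi(j)=\max\{1,j/k^2\}$ for $j\ge1$. Split the variables into sets $Y$ and $Z$ of size $k^3$. The variables of $Y$ cost $(1-\frac1{2\alpha})/k$ and those of $Z$ cost $0$.

The candidates are the sets of $k$ variables of $Y$ and $k^2$ variables of $Z$. Their value is $2-\frac1{2\alpha}+\frac1k$.

Fix $\delta\in(0,1)$ with $\beta<(1-\delta)\beta_\alpha$. The decoys are the subsets of $Y$ of size $\lfloor2\alpha(1-\delta)k\rfloor$ and the subsets of $Z$ of size $\lfloor2\alpha(1-\delta)k^2\rfloor$. Each has value at least $2\alpha(1-\delta)-\frac1k$. Since $2\alpha/(2-\frac1{2\alpha})=\beta_\alpha$, this exceeds $\beta$ times the value of a candidate for large $k$.

Given $w$, let $S_Y$ and $S_Z$ be lightest decoys in $Y$ and in $Z$. If at most a fraction $\delta$ of $T\cap Y$ lies in $S_Y$, then
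$$w(T\cap Y)\ge(1-\delta)k\max_{i\in S_Y}w_i\ge\frac{wS_Y}{2\alpha}.$$
The same argument applies in $Z$. When both conditions hold, $\alpha\,wT\ge(wS_Y+wS_Z)/2\ge\mu(w)$, and $T$ is not exposed.

Each of $S_Y$ and $S_Z$ occupies at most a fraction $2\alpha/k$ of its side. Consider a uniform random subset of that side, of size $j\in\{k,k^2\}$. By a union bound, it has more than $\delta j$ variables in the decoy with probability at most $2^j(2\alpha/k)^{\delta j}$, which is at most $2^{-k}$ for large $k$. A vector thus exposes at most a fraction $2^{1-k}$ of the candidates, and Lemma 5.1 applies. □

**Theorem 6.1.** *Fix a rational $\alpha\ge1$. For nonnegative samples and symmetric norms given by the rational values of $\phi$, WDRO-Pb has a polynomial time black box algorithm with ratio $4\alpha^2/(4\alpha-1)$ that uses an $\alpha$-oracle. No deterministic black box algorithm with polynomially many calls achieves a smaller constant ratio for all such norms.*

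*Proof.* Let $M$ be a common denominator of $c$ and of the values of $\phi$, so that $M\cdot\mathrm{OPT}$ is an integer. Say that an integer $j$ *succeeds* if the calls of Lemma 6.1 with $R=\beta_\alpha j/M$ produce a solution of value at most $R$.

The integer $0$ fails, and $M(c\mathbf 1+\phi(n))$ succeeds. With polynomially many tests, bisection finds an integer $j$ that succeeds while $j-1$ fails. By Lemma 6.1, $(j-1)/M<\mathrm{OPT}$, and so $j/M\le\mathrm{OPT}$. The solution found for $j$ therefore has value at most $\beta_\alpha\mathrm{OPT}$.

The second statement is Lemma 6.2. □

**Remark 3.** For $\alpha=1$, the optimal ratio is $4/3$. Thus the black box preservation of exact solvability proved in [10] does not extend to all symmetric norms, although the penalty still depends only on $|x|$.

## 7 Conclusion and perspectives

For the $p$-norm, the number of nominal calls needed by a deterministic black box algorithm has three regimes. It is linear for exact optimization, logarithmic for keeping a ratio $\alpha>1$, and doubly logarithmic when any fixed loss is accepted. We found the leading constant in each case. A ratio $\alpha>1$ is also preserved for weighted $p$-norms, whereas general symmetric norms raise it to $4\alpha^2/(4\alpha-1)$.

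Two questions remain open. The adversary of Lemma 5.4 reacts to the calls, and we do not know whether randomization improves the base $2p$. It would also be interesting to know whether a logarithmic number of calls is needed to keep the ratio on the feasible sets of a specific problem, such as Steiner tree or set cover.
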